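# Sharp worst-case length of the shadow sequence for Mann, Korpelevich and Tseng type iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Xu combined Tseng's extragradient step with a Mann step to find a common solution of a monotone variational inequality and a fixed point problem. The weak limit of their iterates is the strong limit of the shadows $p_n$, the projections of the iterates onto the solution set. Fejér monotonicity gives $\sum\|p_{n+1}-p_n\|^2<\infty$, so the shadow travels a distance $O(N^{1/2})$ in $N$ steps. We show that for their algorithm this is optimal in the worst case, for every admissible choice of parameters, even if the nonexpansive mapping is the identity. The older methods behave differently. For Mann's iteration with parameters bounded away from $0$ and $1$, and for Korpelevich's method with a constant admissible step size, we prove that $\sum n^{1/3}\|p_{n+1}-p_n\|^2<\infty$, so the distance is $O(N^{1/3})$. Examples with constant parameters show that the weight and the exponent are both sharp.

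## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. The mapping $S:C\to C$ is nonexpansive, and $A:C\to H$ is monotone and $\kappa$-Lipschitz. We say that a mapping $B$ is *$M$-inverse strongly monotone* when
$$\langle Bx-By,x-y\rangle\ge M\|Bx-By\|^2$$
on its domain. Write $\mathrm{VI}(A;C)$ for the set of $x\in C$ with $\langle Ax,z-x\rangle\ge0$ for all $z\in C$. The methods considered here look for a point of the closed convex set
$$\Omega:=\mathrm{Fix}(S)\cap \mathrm{VI}(A;C),$$
which is always assumed nonempty.

For $A=0$ the basic method is Mann's iteration
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nSx_n. \tag{1.1}$$
For $S=I$ it is Korpelevich's method [10]
$$y_n=P_C(x_n-\lambda Ax_n),\qquad x_{n+1}=P_C(x_n-\lambda Ay_n). \tag{1.2}$$
Takahashi and Toyoda [13] treated the combined problem, with $A$ inverse strongly monotone, by
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nSP_C(x_n-\lambda_nAx_n). \tag{1.3}$$
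To remove this restriction on $A$, Nadezhkina and Takahashi [11] put $y_n=P_C(x_n-\lambda_nAx_n)$ and
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nSP_C(x_n-\lambda_nAy_n). \tag{1.4}$$
Wang and Xu [16] used Tseng's step [14] instead:
$$\begin{cases}y_n=P_C(x_n-\lambda_nAx_n),\\ x_{n+1}=(1-\alpha_n)x_n+\alpha_nSP_C\big(y_n-\lambda_n(Ay_n-Ax_n)\big).\end{cases} \tag{1.5}$$

If $(\alpha_n)$ and $(\kappa\lambda_n)$ stay in a compact subset of $(0,1)$, then by [16, Theorem 3.1 and Lemma 2.4] the sequence (1.5) is Fejér monotone with respect to $\Omega$. It converges weakly to the strong limit of its *shadow sequence* $p_n:=P_\Omega x_n$. We ask how far this statement about the shadows can be strengthened. Put
$$d_n:=\|x_n-p_n\|,\qquad \ell_n:=\|p_{n+1}-p_n\|,\qquad L_N:=\sum_{n<N}\ell_n .$$
The classical argument for the convergence of shadows (see [2, Theorem 2.16]) gives
$$\sum_{n\ge0}\ell_n^2\le d_0^2,\qquad\text{and hence}\qquad L_N\le d_0N^{1/2}. \tag{1.6}$$

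More is known under geometric assumptions. The shadow is constant if $\Omega$ is affine [3, Chapter 5]. It has finite length if $\Omega$ has nonempty relative interior; see Arakcheev and Bauschke [1, Corollary 4.7]. For general $\Omega$, Sipoş [12] gave rates of metastability. One can also use $\ell_n\le\|x_{n+1}-x_n\|$ together with the residual rates for (1.1) and (1.2) in [5, 8, 4, 15]. Those rates have the sharp exponent $-1/2$, so they do not lower the exponent in (1.6).

We show that the exponent can nevertheless be lowered for the older methods. For (1.1) with $(\alpha_n)$ in a compact subset of $(0,1)$, and for (1.2) with $0<\lambda<1/\kappa$, we prove
$$\sum_{n\ge0}(n+1)^{1/3}\ell_n^2\le\Gamma d_0^2,\qquad\text{and hence}\qquad L_N=O(d_0N^{1/3}), \tag{1.7}$$
where $\Gamma$ depends only on the parameters. For constant parameters, the order $N^{1/3}$ is attained in $\mathbb R^4$.

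For algorithm (1.5) there is no such gain. With any admissible parameters, the order $N^{1/2}$ is attained in $\mathbb R^7$ with $S=I$. It is also attained in $\mathbb R^4$ with $C=H$ and $S$ an orthogonal projection, and this second example applies to (1.4) as well. These finite-dimensional examples depend on $N$, as they must by [1]. In $\ell^2$, single problems show that the weights in (1.6) and (1.7) cannot be multiplied by any sequence tending to infinity.

Section 2 collects the tools. Section 3 proves (1.7), Section 4 proves its sharpness, and Section 5 treats algorithm (1.5).

## 2. Preliminaries and notation

The projection onto a nonempty closed convex set $D$ satisfies
$$\langle x-P_Dx,\,z-P_Dx\rangle\le0\qquad(z\in D). \tag{2.1}$$
Consequently both $P_D$ and $I-P_D$ are $1$-inverse strongly monotone.

**Lemma 2.1** (Kirszbraun [9]). *An $M$-inverse strongly monotone mapping $B$ from a subset of $\mathbb R^d$ to $\mathbb R^d$ has an $M$-inverse strongly monotone extension to $\mathbb R^d$.*

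This is Kirszbraun's extension theorem applied to the nonexpansive mapping $I-2MB$.

A sequence is *Fejér monotone* with respect to $\Omega$ if $\|x_{n+1}-u\|\le\|x_n-u\|$ for all $n$ and all $u\in\Omega$.

**Lemma 2.2.** *Let $(x_n)$ be Fejér monotone with respect to $\Omega$, and put $\Delta_n:=d_n^2-d_{n+1}^2$. Then*

(a) $\ell_n^2\le\Delta_n$;

(b) $\ell_n^2\le\langle x_{n+1}-x_n,\,p_{n+1}-p_n\rangle$;

(c) $2\langle x_{n+1}-x_n,\,p_n-u\rangle\le\Delta_n$ *for every* $u\in\Omega$.

*Proof.* By (2.1) and Fejér monotonicity, $d_{n+1}^2+\ell_n^2\le\|x_{n+1}-p_n\|^2\le d_n^2$. This gives (a), and therefore (1.6). Part (b) is the inverse strong monotonicity of $P_\Omega$. The left side of (c) equals
$$\big(\|x_n-p_n\|^2-\|x_{n+1}-p_n\|^2\big)-\big(\|x_n-u\|^2-\|x_{n+1}-u\|^2\big).$$
The first bracket is at most $\Delta_n$ and the second is nonnegative. ∎

By a *problem* we mean data $(C,A,S)$ as in Section 1 together with a starting point $x_0\in C$. It is understood that $A=0$ for (1.1) and $S=I$ for (1.2). The next lemma uses the familiar device of orthogonal sums, which appears for example in [5].

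**Lemma 2.3.** *Fix $\kappa$, one of the algorithms (1.1), (1.2), (1.5), and its parameters. Let $\beta\in\{1/2,2/3\}$ and $c>0$. Assume that for every $N\ge1$ there is a finite-dimensional problem with $0\in\Omega$ and*
$$\ell_n\ge cN^{-\beta}\qquad(0\le n<N),$$
*where $\|x_0\|$ and $\|A0\|$ are bounded independently of $N$. Let $\omega_n\ge0$ satisfy $\omega_n/n^{2\beta-1}\to\infty$. Then some problem in $\ell^2$ satisfies*
$$\sum\omega_n\ell_n^2=\infty,\qquad \sum\ell_n^q=\infty\quad\text{for all }q\in(0,2)\text{ with }q\le1/\beta .$$

*Proof.* To scale a problem by $\rho>0$, replace its data by $\rho C$, $\rho A(\cdot/\rho)$, $\rho S(\cdot/\rho)$ and $\rho x_0$. This preserves the Lipschitz constants and multiplies iterates and shadows by $\rho$.

Given pairs $(N_j,\rho_j)$ with $\sum\rho_j^2<\infty$, scale the problem for $N_j$ by $\rho_j$ and form the orthogonal sum. The boundedness assumptions and $0\in\Omega$ make this a well-defined problem in $\ell^2$. Its solution set is the product of the solution sets, and all mappings and projections act blockwise. Hence
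$$\ell_n^2\ge c^2\sum_{j:\,N_j>n}\rho_j^2N_j^{-2\beta}.$$

We include two families of pairs. In the first, $\rho_j=2^{-j}$ and $N_j$ is so large that $N_j^{-2\beta}\sum_{n<N_j}\omega_n\ge4^j$. This forces $\sum\omega_n\ell_n^2=\infty$. In the second, $\rho_j=j^{-2/3}$ and $N_j=2^j$. Summing over $2^{j-1}\le n<2^j$ gives
$$\sum_n\ell_n^q\ge\frac{c^q}2\sum_{j\ge1}j^{-2q/3}\,2^{j(1-\beta q)}.$$
The right side diverges if $\beta q<1$, and also if $(\beta,q)=(2/3,3/2)$. ∎

The following conventions are used below:

- $\mathbb C$ is identified with the Euclidean plane;
- $D_r:=\{w\in\mathbb C:|w|\le r\}$, and $P_r$ is the projection onto $D_r$;
- $t_+$ is the componentwise positive part of a vector $t$.

## 3. Upper bound theorem

Part (c) of Lemma 2.2 allows a single drop $\Delta_n$ to pay for many consecutive steps of the shadow, provided that the iteration keeps nearly the same direction during those steps.

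**Lemma 3.1.** *Let $(x_n)$ be Fejér monotone with respect to $\Omega$. Suppose that $x_{n+1}=x_n+\alpha_nf_n$ with $0<a\le\alpha_n\le1$. Then*
$$\sum_{n\ge0}(n+1)^{1/3}\ell_n^2\le\frac{d_0^2}{a}+16\sum_{n\ge0}(n+1)\|f_{n+1}-f_n\|^2 .$$

*Proof.* For $n\ge1$ put $m_n:=\lceil n^{1/3}\rceil\le n$ and $W_n:=\{n-m_n,\dots,n-1\}$. Since $\alpha_j\le1$, Lemma 2.2(b) gives $\ell_j^2\le\langle f_j,p_{j+1}-p_j\rangle$. Using Lemma 2.2(c) with $u=p_{n-m_n}$, we obtain
$$\begin{aligned}\sum_{j\in W_n}\ell_j^2&\le\langle f_n,p_n-p_{n-m_n}\rangle+\sum_{j\in W_n}\langle f_j-f_n,p_{j+1}-p_j\rangle\\&\le\frac{\Delta_n}{2a}+\frac12\sum_{j\in W_n}\|f_j-f_n\|^2+\frac12\sum_{j\in W_n}\ell_j^2 .\end{aligned}$$
By the Cauchy–Schwarz inequality, $\|f_j-f_n\|^2\le m_n\sum_{i\in W_n}\|f_{i+1}-f_i\|^2$ for $j\in W_n$. Therefore
$$\sum_{j\in W_n}\ell_j^2\le\frac{\Delta_n}{a}+m_n^2\sum_{j\in W_n}\|f_{j+1}-f_j\|^2. \tag{3.1}$$

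We sum (3.1) over $n\ge1$. Fix $j\ge0$. Since $(m_n)$ is nondecreasing, $j\in W_n$ for $n=j+1,\dots,j+m_{j+1}$. So $\ell_j^2$ is counted at least $(j+1)^{1/3}$ times.

Conversely, $j\in W_n$ implies $n\le j+1+n^{1/3}$. As $n^{1/3}\le n/2$ for $n\ge3$, this yields $n\le2(j+1)$ in all cases. Thus
$$1\le n-j\le m_n\le 2n^{1/3}\le\big(16(j+1)\big)^{1/3}.$$
It follows that $\sum_{n:\,j\in W_n}m_n^2\le16(j+1)$. Finally, $\sum\Delta_n\le d_0^2$. ∎

**Theorem 3.2.** *Let $x_0\in C$, and suppose that one of the following holds:*

(a) *$A=0$, and $(x_n)$ is generated by (1.1) with $0<a\le\alpha_n\le b<1$;*

(b) *$S=I$, and $(x_n)$ is generated by (1.2) with $0<\lambda<1/\kappa$.*

*Put $\Gamma:=17/(a(1-b)^2)$ in case (a) and $\Gamma:=529/(1-\lambda\kappa)^2$ in case (b). Then*

(i) $\sum_{n\ge0}(n+1)^{1/3}\ell_n^2\le\Gamma d_0^2$;

(ii) $L_N\le(3\Gamma/2)^{1/2}d_0N^{1/3}$ *for all $N$, and* $L_N=o(N^{1/3})$;

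(iii) $\sum\ell_n^q<\infty$ *for every* $q>3/2$.

*Proof.* (i) In case (a), let $f_n:=Sx_n-x_n$. For $u\in\Omega$ we have
$$\|x_{n+1}-u\|^2\le\|x_n-u\|^2-\alpha_n(1-\alpha_n)\|f_n\|^2 .$$
So $(x_n)$ is Fejér monotone, and $\sum\|f_n\|^2\le d_0^2/(a(1-b))$.

Nonexpansiveness of $S$ gives $\|f_{n+1}-f_n+\alpha_nf_n\|\le\alpha_n\|f_n\|$, that is,
$$2\langle f_{n+1}-f_n,f_n\rangle\le-\alpha_n^{-1}\|f_{n+1}-f_n\|^2 .$$
Hence $(1-b)\|f_{n+1}-f_n\|^2\le\|f_n\|^2-\|f_{n+1}\|^2$. Summation by parts yields
$$\sum(n+1)\|f_{n+1}-f_n\|^2\le\frac1{1-b}\sum\|f_n\|^2\le\frac{d_0^2}{a(1-b)^2},$$
and Lemma 3.1 applies.

In case (b), replace $\lambda A$ by $A$. The step size is then $1$, and $A$ is $\sigma$-Lipschitz with $\sigma=\lambda\kappa<1$. Put
$$g_n:=x_n-y_n,\qquad e_n:=y_n-x_{n+1},\qquad v_n:=g_n+e_n=x_n-x_{n+1}.$$
By (2.1),
$$\langle g_n-Ax_n,e_n\rangle\ge0. \tag{3.2}$$
For $u\in\Omega$, monotonicity gives $\langle Ay_n,u-y_n\rangle\le0$. Together with (2.1) and (3.2), this gives the usual estimate
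$$\begin{aligned}\|x_{n+1}-u\|^2&\le\|x_n-u\|^2-\|v_n\|^2+2\langle Ay_n,e_n\rangle\\&\le\|x_n-u\|^2-\|g_n\|^2-\|e_n\|^2+2\langle Ay_n-Ax_n,e_n\rangle\\&\le\|x_n-u\|^2-(1-\sigma)\big(\|g_n\|^2+\|e_n\|^2\big).\end{aligned}$$
Thus $(x_n)$ is Fejér monotone and
$$\sum\big(\|g_n\|^2+\|e_n\|^2\big)\le\frac{d_0^2}{1-\sigma}. \tag{3.3}$$

Next we need a form of the known descent property of Korpelevich's method ([4]; see [15, Theorem 2.2] for the argument followed here). Let
$$c_{n+1}:=v_n-Ay_n,\qquad r_{n+1}:=Ax_{n+1}+c_{n+1}.$$
By (2.1), $\langle c_{n+1},z-x_{n+1}\rangle\le0$ for $z\in C$. Moreover,
$$\|r_{n+1}-v_n\|\le\sigma\|e_n\|. \tag{3.4}$$
For $n\ge1$, add (3.2) to the three inequalities
$$\langle Ax_n-Ax_{n+1},v_n\rangle\ge0,\qquad-\langle c_{n+1},v_n\rangle\ge0,\qquad\langle c_n,g_n\rangle\ge0 .$$
The result is $\langle r_{n+1},v_n\rangle\le\langle r_n,g_n\rangle+\langle g_n,e_n\rangle$. Writing the inner products in terms of norms and using (3.4), we get
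$$\|r_{n+1}\|^2\le\|r_n\|^2-\|r_n-g_n\|^2-(1-\sigma^2)\|e_n\|^2. \tag{3.5}$$

Set $E_n:=\|r_n-g_n\|^2+\|e_n\|^2$ and $X:=d_0^2/(1-\sigma)^2$. By (3.4), $\|r_{n+1}\|^2\le5(\|g_n\|^2+\|e_n\|^2)$. Summation by parts in (3.5), followed by (3.3), gives
$$\sum_{n\ge1}nE_n\le\frac1{1-\sigma}\sum_{n\ge1}\|r_n\|^2\le5X .$$
Since $v_{n+1}-v_n=(g_{n+1}-r_{n+1})+e_{n+1}+(r_{n+1}-v_n)$, we have $\|v_{n+1}-v_n\|^2\le3E_{n+1}+3\|e_n\|^2$. Consequently
$$\sum_{n\ge0}(n+1)\|v_{n+1}-v_n\|^2\le15X+3(5X+X)=33X .$$
Lemma 3.1 with $\alpha_n=1$ and $f_n=-v_n$ now gives (i), because $1+16\cdot33=529$.

(ii) Use the Cauchy–Schwarz inequality and $\sum_{n=1}^Nn^{-1/3}\le\frac32N^{2/3}$. The same estimate applied to the tails of the series in (i) gives $L_N=o(N^{1/3})$.

(iii) We may assume $q<2$. Hölder's inequality reduces the claim to the convergence of $\sum n^{-q/(3(2-q))}$, which holds for $q>3/2$. ∎

**Remark 3.3.** Case (a) covers the iterates of any averaged mapping with a fixed point. It also covers (1.3) when $A$ is $M$-inverse strongly monotone, $\lambda_n=\lambda\in(0,2M)$ and $0<a\le\alpha_n\le b<1$. Indeed, $V:=P_C(I-\lambda A)$ is nonexpansive, and for $u\in\Omega$,
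$$\|Vx-u\|^2\le\|x-u\|^2-\lambda(2M-\lambda)\|Ax-Au\|^2-\|x-Vx-\lambda(Ax-Au)\|^2 .$$
So $SVx=x$ forces $Vx=x$. Hence $\mathrm{Fix}(SV)=\Omega$, and (1.3) is Mann's iteration for $SV$.

## 4. Sharpness theorem

We prescribe an orbit and then extend the mapping by Kirszbraun's theorem, an approach used by Genel and Lindenstrauss [6]. One coordinate of the orbit is a slow rotation, the standard hard example for residual bounds [5, 7]. The other runs $k$ times faster around a small disc of solutions.

**Lemma 4.1.** *Let $M\ge1$ and $N\ge1$. There are an $M$-inverse strongly monotone $B:\mathbb R^4\to\mathbb R^4$, whose zero set $\Omega$ is a two-dimensional disc centered at $0$, and a point $x_0$ with $\|x_0\|\le2$, such that each of the iterations*
$$x_{n+1}=x_n-B(x_n-Bx_n),\qquad x_{n+1}=(I+B)^{-1}x_n \tag{4.1}$$
*satisfies $\ell_n\ge\frac12(400M)^{-4}N^{-2/3}$ for $0\le n<N$.*

*Proof.* Put
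$$\nu:=200M,\qquad k:=\lceil\nu N^{1/6}\rceil,\qquad\theta:=k^{-3},\qquad\varepsilon:=k^{-2},\qquad\zeta:=(1-\nu\theta^2)e^{i\theta}.$$
In $\mathbb C^2$ let $\Omega:=\{0\}\times D_\varepsilon$. For $0\le n\le N$ define
$$x_n=(z_n,w_n):=(\zeta^n,\varepsilon e^{ikn\theta}),\qquad v_n:=(\beta_1z_n,\beta_2w_n),$$
where $\beta_1:=\zeta^{-1}-1$ and $\beta_2:=e^{-ik\theta}-1$. Then $v_{n+1}=x_n-x_{n+1}$. Since $N\nu\theta^2\le1/2$, we have $1/2\le|z_n|\le1$. Since $k\ge200$ and $\nu\theta\le k^{-2}$, we also have
$$|\beta_1|\le2\theta,\qquad\operatorname{Re}\beta_1\ge(\nu-1)\theta^2,\qquad|\beta_2|\le k\theta,\qquad\operatorname{Re}\beta_2=-\tfrac12|\beta_2|^2 .$$

Take $n\ne m$ in $\{0,\dots,N\}$ and put $\delta:=|z_n-z_m|$. The identity
$$\delta^2=(|z_n|-|z_m|)^2+|z_n||z_m|\,|e^{in\theta}-e^{im\theta}|^2$$
shows that $|e^{in\theta}-e^{im\theta}|\le2\delta$. If $|n-m|\theta\le1$, this gives $\delta\ge\theta/4$. Otherwise $\delta\ge\big||z_n|-|z_m|\big|\ge|n-m|\nu\theta^2/2$. In both cases
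$$\delta\ge\theta/4. \tag{4.2}$$
Because $k$ is an integer, $|w_n-w_m|\le\varepsilon k|e^{in\theta}-e^{im\theta}|\le2\varepsilon k\delta$. Thus $|\beta_2||w_n-w_m|\le2\theta\delta$, and so
$$\|v_n-v_m\|^2\le8\theta^2\delta^2,\qquad\langle v_n-v_m,x_n-x_m\rangle\ge(\nu-3)\theta^2\delta^2. \tag{4.3}$$

Let $y_n:=x_n-v_n$. Put $G_0:=\{x_0\}$ and $G_n:=\{x_n,y_{n-1}\}$ for $1\le n\le N$. By (4.3),
$$\|y_{n-1}-x_n\|=\|v_n-v_{n-1}\|\le3\theta|z_n-z_{n-1}|\le6\theta^2 .$$
For $x\in G_n$ and $x'\in G_m$ with $n\ne m$, (4.2) and (4.3) therefore give
$$\langle v_n-v_m,x-x'\rangle\ge(\nu-3)\theta^2\delta^2-36\theta^3\delta\ge(\nu-147)\theta^2\delta^2\ge M\|v_n-v_m\|^2 .$$
Next, $\|v_n\|^2\le5\theta^2$ and $|\beta_2|\varepsilon^2\le\theta^2$. So for $x\in G_n$ and $u\in\Omega$,
$$\langle v_n,x-u\rangle\ge\tfrac14(\nu-1)\theta^2-2\theta^2-18\theta^3\ge5M\theta^2\ge M\|v_n\|^2 .$$

These two inequalities show that setting $B_0=v_n$ on $G_n$ and $B_0=0$ on $\Omega$ defines a single-valued $M$-inverse strongly monotone mapping. Extend it to $\mathbb C^2$ by Lemma 2.1. For $n<N$,
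$$x_n-B_0(x_n-B_0x_n)=x_n-v_{n+1}=x_{n+1},\qquad x_{n+1}+B_0x_{n+1}=x_n .$$
Thus $x_0,\dots,x_N$ is an orbit of both iterations (4.1) for $B_0$. Its projections onto $\Omega$ are $(0,w_n)$, and
$$|w_{n+1}-w_n|=\varepsilon|e^{ik\theta}-1|>\tfrac12k^{-4}\ge\tfrac12(400M)^{-4}N^{-2/3}. \tag{4.4}$$

The extension may have zeros outside $\Omega$. To remove them, put
$$B_\eta:=(1-\eta)B_0+\frac\eta M(I-P_\Omega),\qquad0<\eta<1 .$$
This convex combination is $M$-inverse strongly monotone. Its zero set is exactly $\Omega$, since $\langle B_\eta x,x-P_\Omega x\rangle\ge(\eta/M)\|x-P_\Omega x\|^2$.

As $\eta\to0$, the first $N$ iterates of (4.1) for $B_\eta$ converge to those for $B_0$. For the first iteration this follows from locally uniform convergence. For the second, use the nonexpansiveness of resolvents and
$$\|(I+B_\eta)^{-1}x-y\|\le\|B_\eta y-B_0y\|,\qquad y=(I+B_0)^{-1}x .$$
Since (4.4) is strict, $B:=B_\eta$ works for small $\eta$. ∎

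**Theorem 4.2.** *Consider one of the following:*

(a) *iteration (1.1) with a constant parameter $\alpha_n=\alpha\in(0,1)$;*

(b) *iteration (1.2) with given $\kappa>0$ and $\lambda\in(0,1/\kappa)$.*

*There is $c>0$, depending only on these parameters, for which the following are true.*

(i) *For every $N\ge1$, some problem with $C=H=\mathbb R^4$ and $d_0\le2$ satisfies $\ell_n\ge cN^{-2/3}$ for all $n<N$. In particular, $L_N\ge cN^{1/3}$.*

(ii) *If $\omega_n\ge0$ and $\omega_n/n^{1/3}\to\infty$, some problem with $C=H=\ell^2$ satisfies $\sum\omega_n\ell_n^2=\infty$ and $\sum\ell_n^{3/2}=\infty$.*

*Proof.* (i) In case (b), apply Lemma 4.1 with $M=1/(\lambda\kappa)$ and take $A=B/\lambda$.

In case (a), apply it with $M=1/\alpha$. Put $J:=(I+B)^{-1}$ and $S:=I-(I-J)/\alpha$. The mapping $I-J=BJ$ is $(M+1)$-inverse strongly monotone, so $S$ is nonexpansive. Its fixed point set is the zero set of $B$, and (1.1) reads $x_{n+1}=Jx_n$.

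(ii) Apply Lemma 2.3 with $\beta=2/3$ to the problems just constructed. ∎

## 5. Lower bound theorem for the Tseng type algorithm

An extragradient step can increase the distance between two points [8, Theorem 3.2], and the descent inequality of [15] can fail for Tseng's method [15, Appendix B]. We need an expanding effect that persists for $N$ steps. We obtain it from a planar field whose sense of rotation is reversed by a control variable $\tau$. The algorithm will meet one sense of rotation at $x_n$ and the opposite one at $y_n$.

Fix $a\in(0,1]$ and $0<s\le a^2/100$, and let $\tau_*>0$. Put
$$\mu:=as^2,\qquad\gamma:=\frac{\mu}{12s},\qquad r:=\frac\gamma2e^{-3/\gamma}\tau_*,\qquad u_*:=2re^{1/\gamma}.$$
Let $\varphi$ be the projection of $\mathbb R$ onto $[0,1]$. For $u>0$ write $h=\gamma\log(u/2r)$ and
$$g(\tau,u):=\varphi(h)-2\varphi(\tau/\tau_*)\,\varphi(\min\{h,3-h\}),$$
and put $g(\tau,0):=0$. Then $|g|\le1$, and $g=0$ for $u\le2r$. Define $F:\mathbb R\times\mathbb C\to\mathbb C$ by
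$$F(\tau,w):=\mu(w-P_rw)+is\,g(\tau,|w|)\,w .$$
It vanishes for $w\in D_r$, and $\langle F(\tau,w),w\rangle>0$ for $w\notin D_r$.

**Lemma 5.1.** *The field $F$ has the following properties.*

(a) *It is $2s$-Lipschitz, and*
$$\langle F(\tau,w)-F(\tau',w'),w-w'\rangle\ge-\mu|\tau-\tau'|^2 .$$

(b) *Let $\alpha_n,\lambda_n\in[a,1]$, let $w_0=4u_*$, and let*
$$\bar w_n=w_n-\lambda_nF(\tau_n,w_n),\qquad w_{n+1}=w_n-\alpha_n\lambda_nF(\bar\tau_n,\bar w_n). \tag{5.1}$$
*If $\tau_n\ge\tau_*$ for $1\le n<N$ and $\bar\tau_n\le0$ for $0\le n<N$, then*
$$|P_rw_{n+1}-P_rw_n|\ge a^2sr/3\qquad(0\le n<N).$$

*Proof.* (a) The field is locally Lipschitz, and we estimate its derivative almost everywhere. For $|w|<2r$ it equals $\mu(w-P_rw)$, which is monotone in $w$ and independent of $\tau$.

For $|w|>2r$, the derivative of $w-P_rw$ is symmetric with eigenvalues in $[1/2,1]$. Also $su|\partial_ug|\le3s\gamma=\mu/4$. The function $g$ depends on $\tau$ only where $|w|\le2re^{3/\gamma}=\gamma\tau_*$, so $|\partial_\tau F|\le2s\gamma=\mu/6$. Multiplication by $isg$ is skew. Hence, in a direction $(\dot\tau,\dot w)$,
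$$\langle DF(\dot\tau,\dot w),\dot w\rangle\ge\frac\mu4|\dot w|^2-\frac\mu6|\dot\tau||\dot w|\ge-\mu\dot\tau^2 .$$

Thus the Jacobian of $(\tau,w)\mapsto(\mu\tau,F(\tau,w))$ has a positive semidefinite symmetric part almost everywhere. By mollification this mapping is monotone, which is the stated inequality. The same estimates give $\|DF\|\le\mu+s+\mu/4+\mu/6\le2s$.

(b) We show by induction that $|w_n|\ge2u_*$ for $n\le N$. Assume this for some $n<N$, and write
$$F(\tau_n,w_n)=b_1w_n,\qquad F(\bar\tau_n,\bar w_n)=b_2\bar w_n,$$
where $0\le\operatorname{Re}b_j\le\mu$ and $|\operatorname{Im}b_j|\le s$. Then $w_{n+1}=mw_n$, where
$$m=1-\alpha_n\lambda_nb_2(1-\lambda_nb_1),\qquad|m-1|\le\tfrac12 .$$
Since $|\bar w_n|\ge|w_n|/2\ge u_*$ and $\bar\tau_n\le0$, we have $\operatorname{Im}b_2=s$.

If $|w_n|\ge4u_*$, then $|w_{n+1}|\ge2u_*$. Otherwise $n\ge1$, and $1\le h\le2$ at $u=|w_n|$. Therefore $\operatorname{Im}b_1=-s$, and
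$$\operatorname{Re}\big(b_2(1-\lambda_nb_1)\big)\le\mu-\lambda_ns^2\le0 .$$
So $|m|\ge1$, and the induction is complete.

In either case,
$$|\operatorname{Im}m|=\alpha_n\lambda_n\big|s(1-\lambda_n\operatorname{Re}b_1)-\lambda_n\operatorname{Re}b_2\operatorname{Im}b_1\big|\ge a^2s(1-2\mu)\ge\frac{a^2s}2 .$$
Both $w_n$ and $w_{n+1}$ lie outside $D_r$. Hence
$$|P_rw_{n+1}-P_rw_n|=r\Big|\frac m{|m|}-1\Big|\ge r\,\frac{|\operatorname{Im}m|}{|m|}\ge\frac{a^2sr}3 .\qquad∎$$

The next theorem allows every parameter choice of [16, Theorem 3.1]. It also allows $\alpha_n=1$, which for $S=I$ gives Tseng's method itself.

**Theorem 5.2.** *Let $\kappa>0$ and consider algorithm (1.5). Suppose that*

(a) $0<\inf\alpha_n\le\sup\alpha_n\le1$;

(b) $0<\inf\lambda_n\le\sup\lambda_n<1/\kappa$.

*There is $c>0$, depending only on $\kappa$ and the bounds in (a) and (b), for which the following are true.*

(i) *For every $N\ge1$, some problem with $C=H=\mathbb R^4$, with $S$ an orthogonal projection and with $d_0\le2$ satisfies $\ell_n\ge cN^{-1/2}$ for all $n<N$. In particular, $L_N\ge cN^{1/2}$.*

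(ii) *For every $N\ge1$, the same bounds hold for some problem with $H=\mathbb R^7$, $C=\mathbb R^2\times\mathbb R^3_+\times\mathbb R^2$ and $S=I$.*

(iii) *If $0\le\omega_n\to\infty$, some problem in $\ell^2$ satisfies $\sum\omega_n\ell_n^2=\infty$ and $\sum\ell_n^q=\infty$ for all $0<q<2$. It can be chosen with $S=I$, or with $C=H$ and $S$ an orthogonal projection.*

*Proof.* Divide the step sizes by $\sup\lambda_n$, and multiply $A$ and $\kappa$ by the same number. This changes neither the iterates nor $\Omega$. We may therefore assume that $\alpha_n,\lambda_n\in[a,1]$ for some $a>0$. Define $F$ with
$$s:=\frac{\min\{\kappa,a^2\}}{100},\qquad\theta:=sN^{-1/2},\qquad\tau_*:=\frac{a^3s\theta}{10}.$$
Then $a^2sr/3=cN^{-1/2}$ with $c>0$ independent of $N$.

In both examples we write $x_n=(z_n,t_n,w_n)$ and $y_n=(\bar z_n,\bar t_n,\bar w_n)$; the bars do not denote conjugation. We start from $x_0=(1,0,4u_*)$, so $\|x_0\|\le2$. We shall see that $\Omega=\{0\}\times\{0\}\times D_r$, whence $p_n=(0,0,P_rw_n)$. It then suffices to check the hypotheses of Lemma 5.1(b).

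(i) On $\mathbb R\times\mathbb R\times\mathbb C$ define
$$A(z,t,w):=\big(-s\theta t,\ s(\theta z+t),\ F(\tau_*+t,w)\big),\qquad S(z,t,w):=(z,0,w).$$
By Lemma 5.1(a), $A$ is $4s$-Lipschitz and
$$\langle Ax-Ax',x-x'\rangle\ge(s-\mu)|t-t'|^2\ge0 .$$
Its zero set is $\{0\}\times\{0\}\times D_r$, and $S$ fixes this set pointwise.

As $C=H$, the iteration is $x_{n+1}=(1-\alpha_n)x_n+\alpha_nS(x_n-\lambda_nAy_n)$. It gives
$$t_n=0,\qquad\bar t_n=-\lambda_ns\theta z_n,\qquad z_{n+1}=(1-\alpha_n\lambda_n^2s^2\theta^2)z_n .$$
Since $Ns^2\theta^2\le1/2$, we have $z_n\ge1/2$ for $n\le N$. So $(w_n)$ obeys (5.1) with $\tau_n=\tau_*$ and, for $n<N$,
$$\bar\tau_n=\tau_*+\bar t_n\le\tau_*-as\theta/2\le0 .$$

(ii) Define the linear isometry $K:\mathbb C\to\mathbb R^3$ by
$$Kz:=\sqrt{2/3}\,\big(\operatorname{Re}(e^{2\pi ij/3}z)\big)_{j=0,1,2}.$$
One of the three real parts is at least $|z|/2$, so
$$\|(Kz)_+\|\ge|z|/3. \tag{5.2}$$
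With $\mathbf 1=(1,1,1)$, define on $C=\mathbb C\times\mathbb R^3_+\times\mathbb C$
$$A(z,t,w):=\big(i\theta z-sK^*t,\ \ s(3\cdot\mathbf 1+Kz+t),\ \ F(\|t\|,w)\big).$$
The linear mapping $(z,t)\mapsto(i\theta z-sK^*t,\,sKz)$ is skew. By Lemma 5.1(a), $A$ is therefore monotone and $5s$-Lipschitz.

At points of $\{0\}\times\{0\}\times D_r$ the mapping $A$ equals $(0,3s\mathbf 1,0)$, so these points are solutions. Conversely, a solution $x=(z,t,w)$ satisfies
$$0\ge\langle Ax,x\rangle=3s\langle\mathbf 1,t\rangle+s\|t\|^2+\langle F(\|t\|,w),w\rangle .$$
This forces $t=0$ and $w\in D_r$. Since $z$ is unconstrained, also $i\theta z=0$. Hence $\Omega$ is as claimed.

We prove by induction that
$$\big||z_n|-1\big|\le4n\theta^2,\qquad\|t_n\|\le4s\theta\qquad(0\le n\le N). \tag{5.3}$$
Assume (5.3) for some $n<N$. Then $1/2\le|z_n|\le2$, so every component of $3\cdot\mathbf 1+Kz_n+t_n$ is at least $1$. As $4s\theta\le as$, the first projection in (1.5) gives
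$$\bar t_n=0 .$$
Furthermore, $\bar z_n-z_n=-\lambda_n(i\theta z_n-sK^*t_n)$ has modulus at most $3\theta$.

In the unconstrained coordinates, $y_n-\lambda_n(Ay_n-Ax_n)$ agrees with $x_n-\lambda_nAy_n$. Thus
$$z_{n+1}=(1-i\alpha_n\lambda_n\theta)z_n-i\alpha_n\lambda_n\theta(\bar z_n-z_n),$$
and $\big||z_{n+1}|-|z_n|\big|\le\theta^2+3\theta^2$.

In the constrained coordinates,
$$t_{n+1}=(1-\alpha_n)t_n+\alpha_n\big(\lambda_n^2s\theta K(iz_n)+\xi_n\big)_+,\qquad\xi_n:=\lambda_ns(I-\lambda_nsKK^*)t_n .$$
Here $\|\xi_n\|\le s\|t_n\|\le4s^2\theta$. The positive part therefore has norm at most $2s\theta+4s^2\theta\le4s\theta$. This proves (5.3).

Both summands of $t_{n+1}$ have nonnegative components. By (5.2),
$$\|t_{n+1}\|\ge a\Big(\frac{a^2s\theta}6-4s^2\theta\Big)\ge a^3s\theta\Big(\frac16-\frac1{25}\Big)\ge\tau_*\qquad(0\le n<N).$$
So $(w_n)$ obeys (5.1) with $\tau_n=\|t_n\|$ and $\bar\tau_n=0$ for $n<N$, and Lemma 5.1(b) applies.

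(iii) Apply Lemma 2.3 with $\beta=1/2$ to the problems in (i) or to those in (ii). Scaling and orthogonal sums preserve each of the properties "$S=I$", "$C=H$" and "$S$ is an orthogonal projection". ∎

**Remark 5.3.** Algorithms (1.4) and (1.5) coincide when $C=H$. Hence Theorem 5.2(i), and the corresponding case of (iii), also hold for the method of Nadezhkina and Takahashi.

For a pure variational inequality and a constant step size $\lambda\in(0,1/\kappa)$, the results separate the two extragradient methods. The supremum of $L_N/d_0$ over all problems with $d_0>0$ is of order $N^{1/3}$ for Korpelevich's method and of order $N^{1/2}$ for Tseng's. We do not claim that the dimensions $4$ and $7$ are minimal.
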